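\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\conv}{\mathbf{conv}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf Multiobjective Balanced Gradient Flow:\\ The Exact Decay Law of the Merit Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yin proved that the merit function $u_0$ is $O(1/t)$ along the Multiobjective Balanced Gradient Flow for convex objectives with bounded level sets. We determine the exact decay law: for any finite number of objectives, every bounded trajectory satisfies $\int_0^\infty\sqrt{u_0(x(t))/t}\,dt<\infty$, and every nonincreasing function with this property is a lower bound for some problem. The result needs neither Lipschitz gradients nor a bound on level sets or Pareto sets, and with normalized gradients it covers pseudoconvex objectives. When the scalings are bounded below, the integral is finite exactly when the trajectory converges, and its tail measures the distance to the limit. The discrete algorithm obeys the same law.
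\end{abstract}

\section{Introduction}
Let $f_1,\dots,f_m$ be continuously differentiable functions on $\R^n$. We study the problem
\begin{equation}\label{MOP}
\min_{x\in\R^n}f(x)=(f_1(x),\dots,f_m(x))^\top\tag{MOP}
\end{equation}
through the \textit{Multiobjective Balanced Gradient Flow} of Yin \cite{Yin},
\begin{equation}\label{MBGF}
\dot x(t)+\proj_{C_\alpha(x(t),t)}(0)=0,\qquad
C_\alpha(x,t)=\conv\Big\{\frac{\nabla f_i(x)}{\alpha_i(x,t)}\;\Big|\;i=1,\dots,m\Big\}.\tag{MBGF}
\end{equation}
Progress is measured by the merit function $u_0(x)=\sup_{z\in\R^n}\min_i(f_i(x)-f_i(z))$ of \cite{TFYmerit}. Our question is how slowly $u_0(x(t))$ can tend to zero.

\subsection{Gradient Methods for Multiobjective Optimization}
The steepest descent method of Fliege and Svaiter \cite{FS} is the discretization of \eqref{MBGF} with $\alpha_i\equiv1$. Scalings of the form $\alpha_i=\|\nabla f_i\|+\eta$, $\eta\ge0$, were proposed in \cite{Kat,Yang} for objectives of very different sizes. For convex problems, Fliege et al.\ \cite{FVV} obtained the rate $O(1/k)$ by averaging the multipliers, and Tanabe et al.\ \cite{TFYrate} proved $u_0(x_k)=O(1/k)$. Recent analyses of more general aggregation rules \cite{HHY} and of inexact steps \cite{FTY} give the same order.

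Little-$o$ rates are known for some other methods: Wu et al.\ \cite{WWH} proved $o(1/k^2)$ for a regularized Newton method, and Huang \cite{Huang} did so for accelerated proximal gradient methods. The estimates in \cite{TFYrate,WWH,Huang} assume a bounded level set, or that the relevant part of the weak Pareto front is attained on a bounded set.

\subsection{Multiobjective Gradient Flows}
Convergence of the unscaled flow was studied by Attouch and Goudou \cite{AG} and by Attouch et al.\ \cite{AGG}. The main result for \eqref{MBGF} is \cite[Theorems 3.4 and 3.5]{Yin}. It is set in the class of convex objectives with bounded Lipschitz gradients and bounded level sets, with Lipschitz scalings $0<\alpha_{\min}\le\alpha_i\le\alpha_{\max}$. It states that $x(t)$ converges to a weak Pareto point and that $u_0(x(t))=O(1/t)$. We know of no better order for this class, even when $\alpha_i\equiv1$, if $m\ge2$.

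For $m=1$ much more is known. Siegel and Wojtowytsch \cite{SW} showed that the gap $g(t)=f(x(t))-\min f$ of a convex gradient flow in $\R^n$ is characterized, among smooth convex functions decreasing to zero, by $\int_0^\infty\sqrt{-g'}\,dt<\infty$. They deduced that $\liminf_{t\to\infty}t\log^2t\cdot g(t)=0$. Their argument rests on the identity $g(t)=\int_t^\infty\|\dot x\|^2ds$. With several objectives the descent property gives only $u_0(x(t))\ge\alpha_{\min}\int_t^\infty\|\dot x\|^2ds$, which points in the wrong direction. Scalarization does not help either, since every fixed weighted sum of the objectives may converge arbitrarily slowly (Proposition \ref{prop:scalar}).

We show that the scalar law nevertheless survives. Our main result, Theorem \ref{thm:main}, is that every bounded trajectory satisfies
\begin{equation}\label{law}
\int_0^\infty\sqrt{\frac{u_0(x(t))}{t}}\,dt<\infty .
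\end{equation}
It improves the theorem of \cite{Yin} in the following ways.
\begin{itemize}
\item \textit{Rate.} By \eqref{law}, $u_0(x(t))$ is integrable and $o(1/t)$, and it exceeds $\varepsilon/(t\log^2t)$ only on a set of times of logarithmic density zero (Corollary \ref{cor:rates}).
\item \textit{Optimality.} A nonincreasing function $g\ge0$ is a lower bound for $u_0$ along some bounded trajectory if and only if $\int_1^\infty\sqrt{g(t)/t}\,dt<\infty$ (Theorem \ref{thm:sharp}). If $\alpha_i\ge\alpha_{\min}>0$, then \eqref{law} is also equivalent to convergence of the trajectory.
\item \textit{Hypotheses.} No Lipschitz condition and no bound on level sets or Pareto sets is needed. The fully normalized flow $\eta=0$ is included, and for it pseudoconvexity suffices.
\end{itemize}
The constants in Theorem \ref{thm:main} depend on the problem and the trajectory. Theorem \ref{thm:uniform} shows what remains true with constants that depend only on $n$, $\alpha_{\max}$ and the diameter of a level set. Section \ref{sec:discrete} treats the discrete algorithm.

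\section{Preliminary}
\subsection{Notation}
We write $[m]=\{1,\dots,m\}$ and let $\Delta^m$ be the unit simplex. Inequalities between vectors are componentwise. For $\Lambda\in\R^m_+$ we put $|\Lambda|=\sum_i\Lambda_i$. Balls are closed. The level sets of $f$ are $\mathcal L(f,a)=\{x\mid f(x)\le a\}$, $a\in\R^m$.

\subsection{Pareto optimality and merit function}
A point $x$ is a weak Pareto point of \eqref{MOP} if no $z$ satisfies $f(z)<f(x)$. The function $u_0$ takes values in $[0,\infty]$ and vanishes exactly at these points \cite{TFYmerit}. The supremum defining $u_0(x)$ may be restricted to $z\in\mathcal L(f,f(x))$, and $f(y)\le f(x)$ implies $u_0(y)\le u_0(x)$.

The next bound appears in the proof of \cite[Lemma 3.7]{WWH}, where $S$ is the support of a limiting KKT multiplier. It is used there to show that $u_0$ is of smaller order than the stationarity measure.

\begin{lem}\label{lem:block}
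Let $a\in\R^m$ and $S\subseteq[m]$. Suppose that for every $z\in\R^n$ there is $i\in S$ with $f_i(z)\ge a_i$. Then $u_0(x)\le\max_{i\in S}(f_i(x)-a_i)$ for all $x$. In particular, $u_0$ is finite everywhere if a weak Pareto point exists.
\end{lem}
\begin{proof}
Given $z$, the index $i$ in the hypothesis satisfies $f_i(x)-f_i(z)\le f_i(x)-a_i$. For the last claim take $S=[m]$ and $a=f(x^*)$, with $x^*$ a weak Pareto point.
\end{proof}

\subsection{Self-contracted sequences}
A sequence $(q_j)$ is \textit{self-contracted} if $\|q_{j+1}-q_l\|\le\|q_j-q_l\|$ whenever $j<l$.

\begin{thm}[\cite{DDDL}]\label{thm:sc}
For each $d$ there is a constant $\Gamma_d$ such that every self-contracted sequence $q_0,\dots,q_N$ in $\R^d$ satisfies $\sum_{j<N}\|q_{j+1}-q_j\|\le\Gamma_d\|q_0-q_N\|$.
\end{thm}
In \cite{DDDL}, which builds on \cite{MP}, the length of a possibly discontinuous self-contracted curve is bounded by a dimensional constant times its diameter. The form above is the case of a piecewise constant curve, whose diameter is at most $2\|q_0-q_N\|$.

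\subsection{Assumption}
A differentiable function $h$ is \textit{pseudoconvex} if $h(z)<h(x)$ implies $\langle\nabla h(x),z-x\rangle<0$. Its stationary points are global minimizers. It is also quasiconvex \cite[Chapter 9]{Man}, so that
\begin{equation}\label{quasi}
h(z)\le h(x)\quad\Longrightarrow\quad\langle\nabla h(x),z-x\rangle\le0 .
\end{equation}

\begin{assum}\label{A}
Each $f_i$ is $C^1$, and each $\alpha_i:\R^n\times[0,\infty)\to[0,\infty)$ is Borel measurable. For every $i$ and every ball $B$ there is $A>0$ such that, on $B\times[0,\infty)$, we have $\|\nabla f_i(x)\|\le A\alpha_i(x,t)$ and one of the following holds:
\begin{itemize}
\item[\rm(a)] $f_i$ is convex on $\R^n$ and $\alpha_i(x,t)\le A$;
\item[\rm(b)] $f_i$ is pseudoconvex on $\R^n$ and $\alpha_i(x,t)\le A\|\nabla f_i(x)\|$.
\end{itemize}
\end{assum}

For convex objectives this covers all measurable scalings with $0<\alpha_{\min}\le\alpha_i\le\alpha_{\max}$, and $\alpha_i=\|\nabla f_i\|+\eta$ for every $\eta\ge0$. For pseudoconvex objectives it covers $\alpha_i=\|\nabla f_i\|$.

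\section{Balanced gradient flow}
Put $v_i(x,t)=\nabla f_i(x)/\alpha_i(x,t)$, with $v_i(x,t)=0$ if $\nabla f_i(x)=0$, so that $C_\alpha=\conv\{v_1,\dots,v_m\}$. A \textit{trajectory} is a locally absolutely continuous map $x:[0,\infty)\to\R^n$ with
\begin{equation}\label{CP}
\dot x(t)=-\proj_{C_\alpha(x(t),t)}(0)\quad\text{for a.e. }t,\qquad x(0)=x_0.\tag{CP}
\end{equation}

\subsection{Existence and basic properties of \eqref{CP}}
Our convergence results apply to every trajectory, so uniqueness plays no role. Existence in the setting of \cite{Yin} is Theorem 3.3 of that paper. For $\alpha_i=\|\nabla f_i\|+\eta$ it holds for all $C^1$ objectives. Indeed, on the open set where all $\alpha_i>0$ the vector field is continuous and has norm at most $1$, so Peano's theorem applies. A maximal solution in that set either is global or tends in finite time to a point where some $\nabla f_i$ vanishes. Such a point is an equilibrium, and we continue by a constant.

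Along a trajectory we can write
\[
\dot x(t)=-\sum_{i=1}^m\lambda_i(t)v_i(x(t),t)\quad\text{a.e.},\qquad\lambda(t)\in\Delta^m,
\]
with $\lambda$ measurable. For example, take the least-norm minimizer of $\|\sum_i\lambda_iv_i\|^2$ over $\Delta^m$. It is the limit as $N\to\infty$ of the minimizers of $\|\sum_i\lambda_iv_i\|^2+\|\lambda\|^2/N$, which are continuous in $(v_1,\dots,v_m)$.

Case (b) of the next lemma is the classical estimate behind normalized gradient methods for quasiconvex functions; see for instance \cite{HLS}.

\begin{lem}\label{lem:point}
Under Assumption \ref{A}, for every ball $B$ there are $\kappa,K>0$ such that, for all $x,z\in B$, $t\ge0$ and $i\in[m]$,
\[
\langle v_i(x,t),x-z\rangle\ge
\begin{cases}\kappa\,(f_i(x)-f_i(z))&\text{if }f_i(z)\le f_i(x),\\ -K&\text{in all cases.}\end{cases}
\]
\end{lem}
\begin{proof}
It suffices to find constants for each $i$. Let $D$ be the diameter of $B$. Since $\|v_i\|\le A$, we can take $K=AD$. Now let $f_i(z)\le f_i(x)$. If $\nabla f_i(x)=0$, then $x$ minimizes $f_i$ and both sides vanish. Assume $\nabla f_i(x)\ne0$. In case (a), convexity gives the claim with $\kappa=1/A$.

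In case (b), let $G>0$ be a Lipschitz constant of $f_i$ on the $D$-neighborhood of $B$. Put $\rho=(f_i(x)-f_i(z))/G\in[0,D]$ and $z'=z+\rho\nabla f_i(x)/\|\nabla f_i(x)\|$. Then $f_i(z')\le f_i(z)+G\rho=f_i(x)$. By \eqref{quasi}, $\langle\nabla f_i(x),x-z\rangle\ge\rho\|\nabla f_i(x)\|$, and the claim holds with $\kappa=1/(AG)$.
\end{proof}

The following descent and Fej\'er properties are standard \cite{AG,AGG,Yin}.

\begin{lem}\label{lem:fejer}
Under Assumption \ref{A}, every trajectory has the following properties.
\begin{itemize}
\item[\rm(i)] $\frac d{dt}f_i(x(t))\le-\alpha_i(x(t),t)\|\dot x(t)\|^2$ a.e. Hence $f_i(x(t))$ and $u_0(x(t))$ are nonincreasing.
\item[\rm(ii)] If $f(z)\le f(x(T))$, then $\|x(t)-z\|$ is nonincreasing on $[0,T]$.
\item[\rm(iii)] $\int_0^T\|\dot x(t)\|\,dt\le\Gamma_n\|x_0-x(T)\|$ for all $T$.
\end{itemize}
\end{lem}
\begin{proof}
The projection theorem gives $\langle v_i,\dot x\rangle\le-\|\dot x\|^2$, and $\nabla f_i=\alpha_iv_i$. This proves (i). For every $z$,
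\begin{equation}\label{dist}
-\frac d{dt}\|x(t)-z\|^2=2\sum_{i=1}^m\lambda_i(t)\langle v_i(x(t),t),x(t)-z\rangle\quad\text{a.e.}
\end{equation}
In the situation of (ii), the right side is nonnegative on $[0,T]$ by (i) and Lemma \ref{lem:point}. By (ii), the points $x(t_0),\dots,x(t_N)$ form a self-contracted sequence for every partition $0=t_0<\dots<t_N=T$. Theorem \ref{thm:sc} gives (iii).
\end{proof}

\begin{rem}
By (i) and (ii), a trajectory is bounded if and only if some $z$ satisfies $f(z)\le f(x(t))$ for all $t$; for necessity, take a cluster point. Such a $z$ exists whenever there is a ball $B$ such that each $x\in\mathcal L(f,f(x_0))$ admits $y\in B$ with $f(y)\le f(x)$, because the sets $B\cap\mathcal L(f,f(x(t)))$ are then nonempty, compact and nested. Thus the boundedness hypotheses of \cite{Yin,TFYrate,WWH,Huang} all imply that the trajectory is bounded. The converse fails. For $f(y)=(y_1^2,\,y_1^2+e^{y_2})$ no such ball exists, while for $\alpha_i\equiv1$ the flow is $\dot y=(-2y_1,0)$.
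\end{rem}

\subsection{Convergence analysis in the convex and pseudoconvex cases}
We sample the trajectory at the times $2^j$ and accumulate the multipliers between samples. The next lemma contains the main argument. On each late window, the objectives that carry a fixed fraction of the total weight already control $u_0$. These objectives change from window to window, so we follow each one from one such window to its next, and charge its decrease to the length traveled in between. The error terms $\varepsilon_j$ are needed only in Section \ref{sec:discrete}.

\begin{lem}\label{lem:key}
Let $(p_j)_{j\ge0}$ be a bounded sequence in $\R^n$ with $f(p_{j+1})\le f(p_j)$. Let $\Lambda^j\in\R^m_+$ satisfy $|\Lambda^j|\ge b2^j$ for some $b>0$, and let $\varepsilon_j\ge0$ satisfy $\tau_j:=\sum_{l\ge j}\varepsilon_l<\infty$. Put $I_j(z)=\{i\mid f_i(z)\le f_i(p_{j+1})\}$. Suppose that for every ball $B$ there are $\kappa,K>0$ such that, for all $z\in B$ and $j\ge0$,
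\begin{equation}\label{window}
\kappa\sum_{i\in I_j(z)}\Lambda^j_i\big(f_i(p_{j+1})-f_i(z)\big)-K\sum_{i\notin I_j(z)}\Lambda^j_i
\le\|p_j-z\|^2-\|p_{j+1}-z\|^2+\varepsilon_j^2 .
\end{equation}
Then $p_j$ converges to a weak Pareto point $p_\infty$, and there are $C$ and $J$ such that
\begin{equation}\label{keybound}
\sum_{j\ge j_0}\sqrt{2^ju_0(p_{j+1})}\le C\big(\|p_{j_0}-p_\infty\|+\tau_{j_0}\big)\qquad\text{for all }j_0\ge J .
\end{equation}
\end{lem}
\begin{proof}
\textit{Step 1: a self-contracted lift.} Put $q_j=(p_j,\tau_j)\in\R^{n+1}$ and $\ell_j=\|q_{j+1}-q_j\|$. Let $\kappa_0$ be the constant $\kappa$ of a ball containing all $p_j$. For $l>j$ we have $I_j(p_l)=[m]$ and $(\tau_j-\tau_l)^2-(\tau_{j+1}-\tau_l)^2\ge\varepsilon_j^2$. So \eqref{window} with $z=p_l$ gives
\begin{equation}\label{lift}
0\le\kappa_0\sum_{i=1}^m\Lambda_i^j\big(f_i(p_{j+1})-f_i(p_l)\big)\le\|q_j-q_l\|^2-\|q_{j+1}-q_l\|^2 .
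\end{equation}
Hence $(q_j)$ is self-contracted and bounded. By Theorem \ref{thm:sc} it has finite length, converges to some $q_\infty=(p_\infty,0)$, and satisfies
\begin{equation}\label{length}
\sum_{j\ge j_0}\ell_j\le\Gamma_{n+1}\big(\|p_{j_0}-p_\infty\|+\tau_{j_0}\big).
\end{equation}
By continuity, \eqref{lift} also holds for $l=\infty$. Put $a=f(p_\infty)$, so that $a\le f(p_j)$ for all $j$.

\textit{Step 2: the heavily weighted objectives control $u_0$.} Fix $z\in\R^n$ and put $I(z)=\{i\mid f_i(z)<a_i\}$. Then $I(z)\subseteq I_j(z)$ for all $j$. With the constants of a ball containing $z$, \eqref{window} yields
\[
\kappa\sum_{i\in I(z)}\Lambda_i^j\big(a_i-f_i(z)\big)\le\sup_{l}\big(\|p_l-z\|^2+\varepsilon_l^2\big)+K\sum_{i\notin I(z)}\Lambda_i^j .
\]
The supremum is finite, and the factors $a_i-f_i(z)$ on the left are positive and independent of $j$. So there is $N>0$ with
\begin{equation}\label{mass}
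|\Lambda^j|\le N\Big(1+\sum_{i\notin I(z)}\Lambda_i^j\Big)\qquad\text{for all }j .
\end{equation}
This inequality involves $z$ only through the set $I(z)$, which has at most $2^m$ possible values. We may therefore choose one $N$ for which \eqref{mass} holds for all $z\in\R^n$. Define
\[
\theta=\frac1{2mN},\qquad S_j=\{i\mid\Lambda_i^j\ge\theta|\Lambda^j|\},
\]
and choose an integer $J\ge0$ with $b2^J>2N$. If $S_j\subseteq I(z)$ for some $z$, then \eqref{mass} gives $|\Lambda^j|\le N+|\Lambda^j|/2$, which is impossible for $j\ge J$. Thus Lemma \ref{lem:block} applies to $S_j$, and
\begin{equation}\label{heavy}
u_0(x)\le\max_{i\in S_j}\big(f_i(x)-a_i\big)\qquad\text{for all }x\in\R^n,\ j\ge J .
\end{equation}
Taking $x=p_\infty$ shows that $p_\infty$ is a weak Pareto point.

\textit{Step 3: summation, one objective at a time.} Put $\gamma=(\kappa_0\theta b)^{-1/2}$. Every term of the sum in \eqref{lift} is nonnegative, so
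\begin{equation}\label{drop}
\sqrt{2^j\big(f_i(p_{j+1})-f_i(p_l)\big)}\le\gamma\|q_j-q_l\|\qquad\text{for }i\in S_j,\ j<l\le\infty .
\end{equation}
Fix $i$ and $j_0\ge J$. Let $j_1<\dots<j_R$ be any finitely many indices $j\ge j_0$ with $i\in S_j$, and put
\[
w_r=\sqrt{2^{j_r}\big(f_i(p_{j_r+1})-a_i\big)} .
\]
For $r<R$ we have
\[
w_r^2=2^{j_r}\big(f_i(p_{j_r+1})-f_i(p_{j_{r+1}+1})\big)+2^{j_r-j_{r+1}}w_{r+1}^2 .
\]
Apply \eqref{drop} with $l=j_{r+1}+1$ for $r<R$, and with $l=\infty$ for $r=R$. This gives
\[
w_r\le\gamma\sum_{j=j_r}^{j_{r+1}}\ell_j+\frac{w_{r+1}}{\sqrt2}\quad(r<R),\qquad w_R\le\gamma\sum_{j\ge j_R}\ell_j .
\]
Each $\ell_j$ occurs at most twice in these inequalities. Adding them yields
\[
(1-2^{-1/2})\sum_{r=1}^Rw_r\le2\gamma\sum_{j\ge j_0}\ell_j .
\]
The finite set of indices was arbitrary, and $2/(1-2^{-1/2})<7$. By \eqref{heavy},
\[
\sum_{j\ge j_0}\sqrt{2^ju_0(p_{j+1})}\le\sum_{i=1}^m\ \sum_{j\ge j_0:\ i\in S_j}\sqrt{2^j\big(f_i(p_{j+1})-a_i\big)}\le7m\gamma\sum_{j\ge j_0}\ell_j .
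\]
Together with \eqref{length}, this is \eqref{keybound} with $C=7m\gamma\Gamma_{n+1}$.
\end{proof}

\begin{thm}\label{thm:main}
Suppose Assumption \ref{A} holds, and let $x(t)$ be a trajectory of \eqref{CP}.
\begin{itemize}
\item[\rm(i)] If $x(t)$ is bounded, then it has finite length, converges to a weak Pareto point $x^\infty$, and satisfies \eqref{law}. Moreover, there are $C,T>0$ such that
\begin{equation}\label{upper}
\int_{4t}^\infty\sqrt{\frac{u_0(x(s))}s}\,ds\le C\,\|x(t)-x^\infty\|\qquad\text{for all }t\ge T .
\end{equation}
\item[\rm(ii)] Conversely, suppose that $\alpha_i\ge\alpha_{\min}>0$ for all $i$ and that \eqref{law} holds. Then $x(t)$ is bounded, and
\begin{equation}\label{lower}
\|x(2t)-x^\infty\|\le\frac1{\sqrt{\alpha_{\min}}\,\log2}\int_t^\infty\sqrt{\frac{u_0(x(s))}s}\,ds\qquad\text{for all }t>0 .
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
(i) By Lemma \ref{lem:fejer}(iii), the trajectory has finite length and hence a limit $x^\infty$. Put
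\[
p_j=x(2^j),\qquad\Lambda^j=\int_{2^j}^{2^{j+1}}\lambda(t)\,dt,\qquad\varepsilon_j=0,
\]
so that $|\Lambda^j|=2^j$. Given a ball $B$, enlarge it to contain the trajectory, and take $\kappa,K$ from Lemma \ref{lem:point}. Let $z\in B$ and $t\in[2^j,2^{j+1}]$. If $i\in I_j(z)$, then $f_i(z)\le f_i(p_{j+1})\le f_i(x(t))$, and so
\[
\langle v_i(x(t),t),x(t)-z\rangle\ge\kappa\big(f_i(p_{j+1})-f_i(z)\big).
\]
For the other indices this inner product is at least $-K$. Integrating \eqref{dist} over $[2^j,2^{j+1}]$ gives \eqref{window}, with constants $2\kappa$ and $2K$.

Lemma \ref{lem:key} now shows that $x^\infty$ is a weak Pareto point. Let $t\ge T:=2^J$, and let $j_0$ be the least integer with $2^{j_0}\ge t$. Then $j_0\ge J$ and $2^{j_0+1}<4t$. Since $u_0(x(s))$ is nonincreasing, \eqref{keybound} gives
\[
\int_{4t}^\infty\sqrt{\frac{u_0(x(s))}s}\,ds\le\sum_{j\ge j_0}\sqrt{2^{j+1}u_0(p_{j+1})}\le\sqrt2\,C\,\|p_{j_0}-x^\infty\| .
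\]
By Lemma \ref{lem:fejer}(ii), $\|p_{j_0}-x^\infty\|\le\|x(t)-x^\infty\|$. This proves \eqref{upper}. The integral over $[0,4T]$ is finite because $u_0(x(s))\le u_0(x_0)<\infty$ by Lemma \ref{lem:block}. Hence \eqref{law} holds.

(ii) By Lemma \ref{lem:fejer}(i),
\[
\alpha_{\min}\int_s^{2s}\|\dot x(r)\|^2dr\le\min_i\big(f_i(x(s))-f_i(x(2s))\big)\le u_0(x(s)).
\]
The Cauchy--Schwarz inequality gives $\int_s^{2s}\|\dot x(r)\|\,dr\le\sqrt{s\,u_0(x(s))/\alpha_{\min}}$. Integrate against $ds/s$ over $[t,\infty)$. By Tonelli's theorem,
\[
\log2\int_{2t}^\infty\|\dot x(r)\|\,dr\le\frac1{\sqrt{\alpha_{\min}}}\int_t^\infty\sqrt{\frac{u_0(x(s))}s}\,ds .
\]
So the trajectory has finite length, and \eqref{lower} follows.
\end{proof}

The lower bound on $\alpha_i$ in (ii) cannot be dropped. For $m=n=1$, $f(x)=e^{-x}$ and $\alpha=|f'|$, the trajectory $x(t)=t$ satisfies \eqref{law}.

\begin{coro}\label{cor:rates}
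Under Assumption \ref{A}, every bounded trajectory has the following properties.
\begin{itemize}
\item[\rm(i)] $u_0(x(t))\le4C^2\|x(t/8)-x^\infty\|^2/t$ for $t\ge8T$. In particular $u_0(x(t))=o(1/t)$. Moreover, $\int_0^\infty u_0(x(t))\,dt<\infty$.
\item[\rm(ii)] For each $\varepsilon>0$, the set $E=\{t\ge2\mid u_0(x(t))\ge\varepsilon/(t\log^2t)\}$ has logarithmic density zero, that is, $\int_{E\cap[2,s]}dt/t=o(\log s)$. In particular $\liminf_{t\to\infty}t\log^2t\cdot u_0(x(t))=0$.
\item[\rm(iii)] If $\alpha_i\ge\alpha_{\min}>0$ for all $i$ and $\nu>0$, then $\|x(t)-x^\infty\|=O(t^{-\nu})$ if and only if $u_0(x(t))=O(t^{-1-2\nu})$.
\end{itemize}
\end{coro}
\begin{proof}
By monotonicity, $\sqrt{t\,u_0(x(t))}\le2\int_{t/2}^t\sqrt{u_0(x(s))/s}\,ds$, and \eqref{upper} gives the bound in (i). Integrability follows from $u_0=\sqrt{tu_0}\,\sqrt{u_0/t}$, since the first factor is bounded. By \eqref{law}, $\int_Edt/(t\log t)<\infty$. Dominated convergence then gives
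\[
\frac1{\log s}\int_{E\cap[2,s]}\frac{dt}t=\int_{E\cap[2,s]}\frac{\log t}{\log s}\,\frac{dt}{t\log t}\longrightarrow0,
\]
which is (ii). Part (iii) follows from (i) and \eqref{lower}.
\end{proof}

\begin{rem}
Integrability persists for bounded trajectories in a real Hilbert space, provided the gradients are bounded on bounded sets. The derivation of \eqref{window} is unchanged, and so is Step 2 of Lemma \ref{lem:key} with $a=\lim_jf(p_j)$. The level sets are closed and convex, so a weak cluster point $\bar z$ of $(p_j)$ satisfies $f(\bar z)\le a$. Then \eqref{window} and \eqref{heavy} give $\kappa\theta2^ju_0(p_{j+1})\le\|p_j-\bar z\|^2-\|p_{j+1}-\bar z\|^2$. Summing yields $\int_0^\infty u_0(x(t))\,dt<\infty$. In infinite dimension this is optimal already for $m=1$ \cite[Lemma 2.6]{SW}.
\end{rem}

\subsection{Optimality of the decay law}
We build a convex function from a prescribed speed, as in \cite[Lemma 2.7 and Example 2.9]{SW}. A second coordinate, in which the objectives conflict, prevents normalization from speeding up the flow.

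\begin{thm}\label{thm:sharp}
Let $m,n\ge2$, and let $g:[1,\infty)\to[0,\infty)$ be nonincreasing. Take either $\alpha_i\equiv1$, or $\alpha_i=\|\nabla f_i\|+\eta$ with a fixed $\eta\ge0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\int_1^\infty\sqrt{g(t)/t}\,dt<\infty$.
\item[\rm(ii)] For some convex $C^1$ objectives, \eqref{CP} has a bounded trajectory with $u_0(x(t))\ge g(t)$ for all $t\ge1$.
\end{itemize}
In {\rm(ii)} the objectives can be chosen coercive, with bounded $1$-Lipschitz gradients.
\end{thm}
\begin{proof}
Theorem \ref{thm:main} shows that (ii) implies (i). Assume (i), and put $b_j=e^2\sqrt{2^{j+1}g(2^j)}+2^{-j}$ for $j\ge0$. Since $\sqrt{2^jg(2^j)}\le2\int_{2^{j-1}}^{2^j}\sqrt{g(t)/t}\,dt$ for $j\ge1$, we have $\sum_jb_j<\infty$. Define
\[
w(t)=\sum_{j\ge0}b_j2^{-j}e^{-t/2^j},\qquad\xi(t)=\int_t^\infty w(s)\,ds\qquad(t\ge0).
\]
Then $0<-w'\le w$, and both $w$ and $\xi$ decrease strictly to zero. Let $\varphi$ be the even function with $\varphi(0)=0$, $\varphi'(\xi(t))=w(t)$, and $\varphi'=w(0)$ on $[\xi(0),\infty)$. We have $\varphi''(\xi(t))=-w'(t)/w(t)\in(0,1]$ for $t>0$, and $\varphi'(0+)=0$. So $\varphi$ is convex and coercive, with a bounded $1$-Lipschitz derivative. For $t\in[2^j,2^{j+1}]$,
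\begin{equation}\label{phi}
\varphi(\xi(t))=\int_t^\infty w(s)^2ds\ge b_j^2\,2^{-j-1}e^{-4}\ge g(2^j)\ge g(t).
\end{equation}

Let $\psi$ be the Huber function, $\psi(0)=0$ and $\psi'(s)=\max\{-1,\min\{s,1\}\}$. Define
\[
f_i(y)=\varphi(y_1)+\psi\big(y_2+(-1)^i\big)+\sum_{l\ge3}\psi(y_l),\qquad x_0=\xi(0)e_1 .
\]
These functions have the stated properties. At a point $re_1$ their gradients are $\varphi'(r)e_1+(-1)^ie_2$. All scalings therefore have a common value $\bar\alpha(r)\ge1$ there, which is continuous in $r$, and the least-norm element of $C_\alpha$ is $\varphi'(r)e_1/\bar\alpha(r)$.

Let $\zeta$ solve $\dot\zeta=1/\bar\alpha(\xi(\zeta))$ with $\zeta(0)=0$. Then $0\le\zeta(t)\le t$, and $x(t)=\xi(\zeta(t))e_1$ is a bounded trajectory. Taking $z=0$ in the definition of $u_0$ and using \eqref{phi}, we obtain
\[
u_0(x(t))\ge\varphi(\xi(\zeta(t)))\ge\varphi(\xi(t))\ge g(t)\qquad(t\ge1).\qedhere
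\]
\end{proof}

Thus $1/(t\log^p(1+t))$ occurs as a lower bound when $p>2$, and not when $0\le p\le2$. The pointwise rate $o(1/t)$ is also optimal. Given a positive function $\omega(t)\to0$, choose $1\le t_r\uparrow\infty$ with $r\omega(t_r)\le4^{-r}$. Then $g=\sum_{r\ge1}4^{-r}t_r^{-1}\mathbf 1_{[1,t_r]}$ satisfies (i), by subadditivity of the square root, and $t_rg(t_r)\ge r\omega(t_r)$. So $u_0(x(t))$ need not be $O(\omega(t)/t)$.

The next example shows that the decay of $u_0$ is not inherited from any fixed scalarization.

\begin{prop}\label{prop:scalar}
Let $\omega(t)\to0$ be positive. There are convex coercive functions $f_1,f_2$ on $\R$, with bounded Lipschitz derivatives, such that the trajectory with $\alpha_i\equiv1$ and $x_0=1$ satisfies
\[
\limsup_{t\to\infty}\frac{\langle\lambda,f(x(t))\rangle-\min_z\langle\lambda,f(z)\rangle}{\omega(t)}=\infty\qquad\text{for every }\lambda\in\Delta^2 .
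\]
\end{prop}
\begin{proof}
Put $a_j=4^{-j}$ and $c_0=1$. Recursively choose $c_{j+1}\in(0,c_j/4]$ so small that $t_j=a_j/(4c_{j+1})$ satisfies $t_j\ge j$ and $j\omega(t_j)\le a_jc_j/12$. Let $f_i(0)=0$, and let $f_i'$ be odd, constant on $[1,\infty)$, and affine on each $[a_{j+1},a_j]$, with
\[
f_i'(a_j)=c_j\quad\text{if }i\equiv j\pmod2,\qquad f_i'(a_j)=c_{j+1}\quad\text{otherwise}.
\]
Each $f_i'$ is nondecreasing and bounded. It is $\frac43$-Lipschitz because $c_j\le a_j$. Both functions have their minimum $0$ at the origin.

On $[a_{j+1},a_j]$ the speed $\min_if_i'$ is at most $c_{j+1}$, so $x(t_j)\ge3a_j/4$. If $i\equiv j\pmod 2$, then $f_i'\ge c_j/3$ on $[a_j/2,a_j]$. Hence $f_i(x(t_j))\ge a_jc_j/12\ge j\omega(t_j)$. Apply this to an index $i$ with $\lambda_i>0$.
\end{proof}

\subsection{Estimates that are uniform in the problem}
The bound of \cite{Yin} depends only on $\alpha_{\max}$ and the size of a level set. To compare, consider the integrals
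\[
\mathcal I_p=\int_0^\infty\big(t\,u_0(x(t))\big)^p\,\frac{dt}t,\qquad p>0 .
\]
By Theorem \ref{thm:main}, Corollary \ref{cor:rates} and Theorem \ref{thm:sharp}, $\mathcal I_p$ is finite on all bounded trajectories exactly when $p\ge1/2$. For a bound that is uniform in the objectives and in their number, the least exponent is $p=1$.

\begin{thm}\label{thm:uniform}
Let $D$ be the diameter of $\mathcal L(f,f(x_0))$.
\begin{itemize}
\item[\rm(i)] If Assumption \ref{A} holds with all $f_i$ convex and $\alpha_i\le\alpha_{\max}$, then $\mathcal I_1\le\Gamma_n\alpha_{\max}D^2$.
\item[\rm(ii)] For every $m$ there are $m$ convex coercive functions on $\R$, with $1$-Lipschitz derivatives bounded by $2$, and a starting point with $D\le3$, such that for $\alpha_i\equiv1$ we have $\mathcal I_p\ge4^{-p}m^{1-p}\log2$ for all $p>0$.
\end{itemize}
\end{thm}
\begin{proof}
(i) For a.e.\ $t$ and all $z\in\mathcal L(f,f(x(t)))$, convexity gives
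\[
\min_i\big(f_i(x(t))-f_i(z)\big)\le\alpha_{\max}\sum_i\lambda_i(t)\langle v_i(x(t),t),x(t)-z\rangle\le\alpha_{\max}D\|\dot x(t)\| .
\]
Take the supremum over $z$, integrate, and use Lemma \ref{lem:fejer}(iii).

(ii) Put $a_i=1-(i-1)/m$, $c_i=2^{-i}/(8m^2)$, $x_0=1$, and
\[
f_i'(y)=c_i+\min\{(y-a_i)_+,1\}-\min\{(-1-y)_+,1\}.
\]
These functions have the stated properties, and $f_1(y)\le f_1(1)$ implies $y\in[-2,1]$. On $[-1,\infty)$ the flow is $\dot x=-\min_if_i'(x)$, and on $[-1,a_i]$ its speed is at most $c_i$. Hence $x(t)\ge a_i-1/(2m)>0$ for $t\le t_i:=1/(2mc_i)$.

For such $t$, compare with $z=-1$. If $l\le i$, then $f_l(x(t))-f_l(-1)\ge c_l\ge c_i$. If $l>i$, then $x(t)\ge a_l+1/(2m)$, so $f_l(x(t))-f_l(-1)\ge1/(8m^2)\ge c_i$. Therefore $t\,u_0(x(t))\ge1/(4m)$ on each of the $m$ nonoverlapping intervals $[t_i/2,t_i]$, which gives the claim.
\end{proof}

\section{Relationship with Discretization Algorithms}\label{sec:discrete}
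Consider the iteration
\begin{equation}\label{alg}
x_{k+1}=x_k-s_kd_k,\qquad d_k\in C_\alpha(x_k,k),
\end{equation}
and suppose that, for some $s_{\min},\beta>0$ and all $i,k$,
\begin{equation}\label{decrease}
s_k\ge s_{\min},\qquad f_i(x_{k+1})\le f_i(x_k)-\beta\|x_{k+1}-x_k\|^2 .
\end{equation}
The scheme of \cite[Section 5]{Yin} takes $d_k=\proj_{C_\alpha(x_k,k)}(0)$. If $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$, the projection theorem and the descent lemma give
\[
f_i(x_{k+1})-f_i(x_k)\le-\Big(\frac{\alpha_i(x_k,k)}{s_k}-\frac{L_i}2\Big)\|x_{k+1}-x_k\|^2 .
\]
So \eqref{decrease} holds, with $\beta=(1/\sigma-1/2)\min_iL_i$, whenever $s_{\min}\le s_k\le\sigma\min_i\alpha_i(x_k,k)/L_i$ for a fixed $\sigma<2$. The endpoint $\sigma=2$, which the statement of \cite[Theorem 5.1]{Yin} allows, has to be excluded: $f=\psi$, $\alpha\equiv1$, $x_0=1$ and $s_k=2$ give $x_k=(-1)^k$.

Even for one objective, the iterates can fail to be self-contracted when the step exceeds $1/L$ \cite{GBR}. The error terms in Lemma \ref{lem:key} absorb this defect.

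\begin{thm}\label{thm:discrete}
Suppose Assumption \ref{A} holds, and let $(x_k)$ satisfy \eqref{alg} and \eqref{decrease}. Then $(x_k)$ is bounded if and only if
\begin{equation}\label{dlaw}
\sum_{k\ge1}\sqrt{\frac{u_0(x_k)}k}<\infty .
\end{equation}
In that case $(x_k)$ has finite length and converges to a weak Pareto point, $\sum_ku_0(x_k)<\infty$, and $u_0(x_k)=o(1/k)$.
\end{thm}
\begin{proof}
Write $d_k=\sum_i\lambda_i^kv_i(x_k,k)$ with $\lambda^k\in\Delta^m$, and put
\[
p_j=x_{2^j},\qquad\Lambda^j=\sum_{k=2^j}^{2^{j+1}-1}s_k\lambda^k,\qquad\varepsilon_j^2=\sum_{k=2^j}^{2^{j+1}-1}\|x_{k+1}-x_k\|^2 .
\]
Then $|\Lambda^j|\ge s_{\min}2^j$. Since $u_0(x_k)$ is nonincreasing, Cauchy condensation shows that \eqref{dlaw} is equivalent to $\sum_j\sqrt{2^ju_0(p_j)}<\infty$.

Suppose $(x_k)$ is bounded. For every $z$,
\begin{equation}\label{ddist}
2s_k\sum_i\lambda_i^k\langle v_i(x_k,k),x_k-z\rangle=\|x_k-z\|^2-\|x_{k+1}-z\|^2+\|x_{k+1}-x_k\|^2 .
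\end{equation}
Let $\bar z$ be a cluster point, and put $\delta_k=\min_i(f_i(x_k)-f_i(\bar z))$. By \eqref{decrease}, $\delta_k$ is nonnegative and nonincreasing, and $\beta\sum_{l\ge k}\|x_{l+1}-x_l\|^2\le\delta_k$. Summing \eqref{ddist} with $z=\bar z$ and using Lemma \ref{lem:point}, we get
\[
2\kappa s_{\min}\sum_{k\ge0}\delta_k\le\|x_0-\bar z\|^2+\delta_0/\beta .
\]
Hence $\delta_k=O(1/k)$ and $\varepsilon_j^2\le\delta_{2^j}/\beta=O(2^{-j})$. In particular $\sum_j\varepsilon_j<\infty$.

Now let $B$ be a ball, enlarged to contain all $x_k$, and let $z\in B$. For $2^j\le k<2^{j+1}$, Lemma \ref{lem:point} bounds the inner product in \eqref{ddist} from below by $\kappa(f_i(p_{j+1})-f_i(z))$ if $i\in I_j(z)$, and by $-K$ otherwise. Summing over these $k$ gives \eqref{window}. By Lemma \ref{lem:key}, $p_j$ converges to a weak Pareto point and a tail of $\sum_j\sqrt{2^ju_0(p_j)}$ is finite. The remaining terms are finite by Lemma \ref{lem:block}. This proves \eqref{dlaw}.

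Conversely, \eqref{decrease} gives $\beta\varepsilon_j^2\le\min_i(f_i(p_j)-f_i(p_{j+1}))\le u_0(p_j)$. Therefore
\[
\sum_{k=2^j}^{2^{j+1}-1}\|x_{k+1}-x_k\|\le2^{j/2}\varepsilon_j\le\sqrt{2^ju_0(p_j)/\beta}.
\]
So \eqref{dlaw} implies finite length, and hence boundedness and convergence. The limit is that of $(p_j)$, which is a weak Pareto point. Finally, $\sum_j2^ju_0(p_j)<\infty$, and monotonicity gives the last two claims.
\end{proof}

The law \eqref{dlaw} is optimal as well. Run the scheme of \cite{Yin} with $s_k=1/2$ on the problem built in Theorem \ref{thm:sharp}. Then \eqref{decrease} holds and $x_k=r_ke_1$, where $r_0=\xi(0)$ and $r_k\ge r_{k+1}\ge r_k-\varphi'(r_k)/2\ge0$. The map $r\mapsto r-\varphi'(r)/2$ is increasing, and $-w'\le w$ gives
\[
\xi(k)-\xi(k+1)\ge(1-e^{-1})w(k)\ge\varphi'(\xi(k))/2 .
\]
By induction $r_k\ge\xi(k)$, and \eqref{phi} yields $u_0(x_k)\ge g(k)$ for all $k\ge1$.

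\end{document}
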